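# Optimal Quarantine on Arbitrary Networks Reduces Exactly to a Sequence of Matrix Balancing Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Talaei, Rikos, Olshevsky, White and Paschalidis reduced the minimum-cost quarantine problem for a network epidemic to matrix balancing. They assumed a strongly connected network, susceptible individuals at every location, and a parameter inequality that forces every optimal quarantine rate to be positive. We remove all three hypotheses. Every feasible instance with $n$ locations and positive cost weights is solved exactly by at most $k+1$ balancing problems, where $k$ is the number of optimal rates equal to zero. The number of additional arithmetic operations is polynomial in $n$ alone. For rational data, a single balancing problem suffices, with a number of operations polynomial in the input length. Operations are counted at unit cost. In the bit model, we show that deciding whether a given optimal rate vanishes is at least as hard as the sum-of-square-roots problem.

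## I. Introduction

Isolating infected individuals slows an epidemic, at a cost that differs from place to place. A cheapest policy may leave some groups without any quarantine, so a planner must decide where to intervene as well as how strongly.

In the spectral approach, one minimizes a cost subject to a bound on the dominant eigenvalue of the infection dynamics. One line of work approximates the optimum by convex programming [4]. Another expresses the optimum exactly through *matrix balancing*, a classical problem with fast numerical algorithms [5]. Ma, Liu and Olshevsky [2] introduced this reduction for lockdowns, and Ofir, Bullo and Margaliot [3] extended it to diagonal stabilization of Metzler matrices. Talaei et al. obtained it for quarantine rates in their main theorem [1, Thm. 3].

These reductions drop the bounds on the control and rely on a hypothesis under which the bounds hold automatically. This is the role of Assumption 1 in [1], of the high-spread assumption in [2], and of the sign condition in [3, Thm. 4]. When a bound is active, the methods offered in [1] and [2] only approximate the optimum.

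**Main Contributions.** We treat the problem of [1] with its bounds in force.

- *Exact reduction for all feasible instances:* At most $k+1$ balancing problems and $O(n^3+kn^{12}\log^2 n)$ unit-cost operations give the optimum, where $k$ optimal rates are zero (Theorem 1(a)). The theorem of [1] lies within the case $k=0$.
- *One balancing problem for rational data:* Polynomially many unit-cost operations in the input length reduce the problem to a single balancing problem (Theorem 1(b)).
- *Obstacles to simpler reductions:* For the underlying stabilization problem, a bound violated by the balancing formula need not be active at the optimum. Recognizing a zero quarantine rate is as hard as comparing a sum of square roots with an integer (Sec. V).

The plan of certifying active constraints one at a time, with an exact oracle for an equality-constrained problem, comes from Végh's algorithm for separable convex flows [6]. Here the certificate comes from an approximate subadditivity property of the dual problem (Lemma 7). Our results concern exact solvability. We do not claim a faster method for approximate solutions.

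**Paper Organization.** Sec. II collects background, and Sec. III states the problem. Sec. IV gives the reduction, Sec. V gives two examples, and Sec. VI concludes. The longer proofs are in the appendices.

## II. Notation and Preliminaries

Inequalities, quotients, square roots and maxima of vectors are entrywise, and $\circ$ is the entrywise product. A matrix is *Metzler* if its off-diagonal entries are nonnegative. It is *strongly connected* if the digraph of its positive off-diagonal entries is, which includes every $1\times1$ matrix. The largest real part of an eigenvalue of $P$ is $\lambda_{\max}(P)$. For a nonnegative matrix $F$, set
$$Q_F(x)=\tfrac12\sum_{i,j}F_{ij}(x_i-x_j)^2 .$$
An *operation* is an exact addition, subtraction, multiplication, division or comparison of real numbers.

### A. Network Model with Quarantine

In the SIQR model of [1], the asymptomatic and symptomatic fractions at $n$ locations satisfy
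$$\dot x^a=\operatorname{diag}(s)A(\beta^ax^a+\beta^sx^s)-(\epsilon+r^a)x^a-q^a\circ x^a,$$
$$\dot x^s=\epsilon x^a-r^sx^s-q^s\circ x^s .$$
Here $s$ lists the susceptible fractions and $A$ is the infection flow matrix. The transmission rates are $\beta^a,\beta^s$, the recovery rates are $r^a,r^s$, and symptoms appear at rate $\epsilon$. All are nonnegative. The control is the vector $q=(q^a,q^s)$ of quarantine rates. At time $t_0$ the system matrix is $M-\operatorname{diag}(q)$, where
$$M=\begin{pmatrix}\beta^a\operatorname{diag}(s(t_0))A-(\epsilon+r^a)I&\beta^s\operatorname{diag}(s(t_0))A\\ \epsilon I&-r^sI\end{pmatrix}.\tag{1}$$

### B. Stability of Metzler Matrices

**Lemma 1** (Perron–Frobenius theory; see [7] and [3, Lemma 1]). *Let $P$ be a strongly connected Metzler matrix of order $N$.*

1. *$\lambda_{\max}(P)$ is a simple eigenvalue with positive right and left eigenvectors $u,w$. It is smooth in the diagonal of $P$, with $\partial\lambda_{\max}/\partial P_{ii}=u_iw_i/w^Tu$.*
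2. *$\lambda_{\max}(P)\le0$ if and only if $Pu\le0$ for some $u>0$.*
3. *If $\lambda_{\max}(P)<0$, then $-P^{-1}$ is entrywise positive.*
4. *Gaussian elimination determines the sign of $\lambda_{\max}(P)$ in $O(N^3)$ operations.*

### C. Matrix Balancing

A nonnegative matrix $F$ is *balanced* if $F\mathbf 1=F^T\mathbf 1$. Let $X$ be a direct sum of strongly connected nonnegative matrices. The *balancing problem* for $X$ asks for an exact $u>0$ such that $(X_{ij}u_j/u_i)$ is balanced.

For a strongly connected $G\ge0$ and vectors $u,y>0$, define
$$R(u)=\frac{Gu}{u},\qquad \Phi(y)=\inf_{u>0}y^TR(u),\qquad \Delta_u(y)=y^TR(u)-\Phi(y).$$
The function $\Phi$ is concave, and $\Delta_u\ge0$.

**Lemma 2** ([8]; see [3, Thm. 2] and its proof). *The infimum defining $\Phi(y)$ is attained. The minimizer is unique up to scale, and $u$ is a minimizer if and only if it solves the balancing problem for $\operatorname{diag}(y)G$.*

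## III. Problem Formulation

Given a Metzler matrix $M$ of order $N$, a rate $\alpha$ and weights $z>0$, consider
$$\min_q\ \sum_{i=1}^N\frac{z_i}{1-q_i}\quad\text{s.t.}\quad\lambda_{\max}(M-\operatorname{diag}(q))\le-\alpha,\quad \mathbf 0\le q<\mathbf 1.\tag{2}$$
With $M$ from (1) and $N=2n$, this is the quarantine problem of [1]. We exclude $q_i=1$ because its cost is infinite.

Theorem 3 of [1] reduces a feasible instance to balancing when $A$ is strongly connected, $s(t_0)>0$, and
$$\min_j\ \epsilon\beta^ss_j(t_0)A_{jj}\ \ge\ m^2(m-1),\qquad m=\max_i|M_{ii}-1|.\tag{3}$$

**Remark 1.** Condition (3) demands strong transmission inside every location. With the values $r^s=0.2$ and $\epsilon=0.32$ used in [1], we have $m\ge1.2$, so (3) requires $\beta^ss_j(t_0)A_{jj}\ge0.9$ for every $j$. One location with few susceptibles is enough to violate it.

## IV. Optimal Quarantine Rates by Matrix Balancing

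### A. Problem Structure

The spectrum of $M-\operatorname{diag}(q)$ is the union of the spectra of its strongly connected diagonal blocks. Hence (2) splits into independent problems, one per block. On each block we use the change of variables from [1].

**Lemma 3.** *Let $M$ be strongly connected and $B=M+(\alpha-1)I$. Problem (2) is feasible if and only if $\lambda_{\max}(B)<0$. In that case the substitution $v_i=1/(1-q_i)$ turns it into*
$$\min_v\ z^Tv\quad\text{s.t.}\quad\lambda_{\max}(G-\operatorname{diag}(v))\le0,\quad v\ge\ell,\tag{4}$$
*with $G=-B^{-1}>0$ and $\ell=\mathbf 1$.*

*Proof.* With $V=\operatorname{diag}(v)$, the eigenvalue constraint in (2) is $\lambda_{\max}(B+V^{-1})\le0$. The feasibility claim follows because $\lambda_{\max}$ is continuous and strictly increasing in the diagonal.

If $(B+V^{-1})d\le0$ with $d>0$, multiplication by $G$ shows that $u=V^{-1}d$ satisfies $Gu\le Vu$. Conversely, if $Gu\le Vu$ with $u>0$, then $d=Gu>0$ satisfies $(B+V^{-1})d=-u+V^{-1}Gu\le0$. Apply Lemma 1. ∎

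We study (4) for any strongly connected $G\ge0$ and any $\ell\in\mathbb R^N$. Its eigenvalue constraint says that $v\ge R(u)$ for some $u>0$. The problem is feasible and has compact sublevel sets, so its minimum $\mathrm{OPT}$ is attained. If $\ell$ is feasible, it is the unique solution. Otherwise we call the instance *nontrivial*.

Define the concave dual function
$$\Psi(y)=\Phi(y)+\ell^T(z-y),\qquad 0<y\le z.$$
For feasible $v$ we have $z^Tv=y^Tv+(z-y)^Tv\ge\Psi(y)$. Hence $\Psi\le\mathrm{OPT}$.

**Lemma 4.** *A nontrivial instance has a unique solution $v^*$. There are $u^*>0$ and $0<y^*\le z$ with*
$$v^*=R(u^*),\qquad \Delta_{u^*}(y^*)=0,\qquad (z-y^*)\circ(v^*-\ell)=0.\tag{5}$$
*In particular, $\Psi(y^*)=\mathrm{OPT}$.*

*Proof.* Let $v^*$ be a solution. Some $v_i^*$ exceeds $\ell_i$, so the eigenvalue constraint is active. Let $u^*,w>0$ be right and left null vectors of $G-\operatorname{diag}(v^*)$.

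Every constraint function has a strictly negative derivative in the direction $\mathbf 1$, so the KKT conditions hold. They give $z=c\,u^*\circ w+\nu$ with $c\ge0$, $\nu\ge0$ and $\nu\circ(v^*-\ell)=0$. Since $\nu_i=0$, we have $c>0$. Put $y^*=c\,u^*\circ w$. The matrix $(y_i^*G_{ij}u_j^*/u_i^*)$ has row and column sums $y^*\circ v^*$, so Lemma 2 gives (5).

If $v\ge R(u)$ is another solution, then $z^Tv=\Psi(y^*)$ forces $(y^*)^Tv=(y^*)^TR(u)=\Phi(y^*)$. By Lemma 2, $v=R(u)=R(u^*)$. ∎

Call $j$ *active* if $v^*_j=\ell_j$. An active index can be removed by a Schur complement.

**Lemma 5.** *Let $j$ be active in a nontrivial instance with $N\ge2$. Delete coordinate $j$ from $z$ and $\ell$, and replace $G$ by*
$$G'_{il}=G_{il}+\frac{G_{ij}G_{jl}}{\ell_j-G_{jj}},\qquad i,l\ne j.\tag{6}$$
*The result is a nontrivial instance of (4) with solution $(v_i^*)_{i\ne j}$.*

*Proof.* Strong connectivity gives $\ell_j=R_j(u^*)>G_{jj}$. Thus $G'\ge0$, and $G'$ is strongly connected because paths through $j$ can be shortcut.

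When $v_j=\ell_j$, row $j$ of $Gu\le v\circ u$ reads
$$u_j\ge\frac{\sum_{l\ne j}G_{jl}u_l}{\ell_j-G_{jj}}.$$
The right side is positive, and lowering $u_j$ to it preserves the other rows. Those rows then become the corresponding inequalities for $G'$. So a vector with $v_j=\ell_j$ is feasible exactly when its restriction is feasible for the new instance. Both claims follow. ∎

### B. Proposed Solution

Let $u^\circ$ balance $\operatorname{diag}(z)G$, and set
$$v^\circ=R(u^\circ),\qquad W=\mathrm{OPT}-\Phi(z)=\mathrm{OPT}-\Psi(z).$$
The vector $v^\circ$ solves (4) without its bounds, as in [3, Thm. 3], and $W$ is the extra cost caused by the bounds.

If $v^\circ\ge\ell$, then $v^*=v^\circ$. Otherwise a nontrivial instance has $W>0$. Indeed, $W=0$ would give $\Delta_{u^*}(z)=0$ and hence $v^\circ=v^*\ge\ell$.

**Finding an Active Bound.** The idea is that dropping some single bound saves at least $2W/N^3$, whereas dropping an inactive bound saves nothing. It is therefore enough to estimate each saving within a small fraction of $W$. Since $W$ can be arbitrarily small compared with the data, the estimates must come from an iteration whose initial error is $O(W)$ and whose rate depends only on $N$.

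**Proposition 1.** *Consider a nontrivial instance of (4) with $N\ge2$ and $W>0$. Given $u^0>0$ with $8N^2\Delta_{u^0}(z)\le W$, an active index can be found in $O(N^{12}\log^2N)$ operations. The procedure solves no balancing problem and does not need to know $W$.*

*Proof.* See Appendix B. ∎

**Algorithm 1** (for a nontrivial instance of (4)).

1. Balance $\operatorname{diag}(z)G$ to obtain $u^\circ$ and $v^\circ$.
2. If $v^\circ\ge\ell$, assign $v^\circ$ to the remaining coordinates and stop.
3. Find an active index $j$ by Proposition 1 with $u^0=u^\circ$. Record $v_j^*=\ell_j$, apply Lemma 5, and return to Step 1.

We can now state the main result.

**Theorem 1.** *Let $M$ be any Metzler matrix of order $N$, let $\alpha\in\mathbb R$, and let $z>0$. In particular, $M$ may be (1) with any $A\ge0$ and $s(t_0)\ge0$. Feasibility of (2) can be decided in $O(N^3)$ operations. If (2) is feasible, it has a unique solution $q^*$. Let $k$ be the number of zero entries of $q^*$.*

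*(a) The vector $q^*$ can be computed exactly with at most $k+1$ balancing problems of order at most $N$ and $O(N^3+kN^{12}\log^2N)$ operations.*

*(b) If $M,\alpha,z$ are rational with total encoding length $L$, then $q^*$ can be computed exactly with at most one balancing problem and $L^{O(1)}$ operations. The matrix to be balanced has order at most $N$ and rational entries of length $L^{O(1)}$.*

*Proof.* See Appendix C. ∎

**Remark 2.** The proof in [1] uses (3) to obtain $G_{ii}\ge1$ for every $i$. Then $v_i^\circ>G_{ii}\ge1$, so $k=0$. In that case part (a) uses one balancing problem and $O(N^3)$ operations, as [1] does.

**Remark 3.** The proof applies to every instance of (4), with $k$ the number of active bounds. For strongly connected matrices this covers two further problems. One is the stabilization problem of [3] with nonnegative gains, after a shift of the diagonal. The other is the minimization of $\sum_i z_i/x_i$ subject to $\lambda_{\max}(\operatorname{diag}(x)G)\le1$ and $0<x\le\mathbf 1$, which is the form of the constrained lockdown problem of [2].

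## V. Examples

### A. A Violated Bound Need Not Be Active

One might try to replace Step 3 by fixing every coordinate with $v_j^\circ<\ell_j$. This rule fails for (4). Let the nonzero entries of $G$ be $G_{14}=G_{24}=G_{43}=1$ and $G_{31}=G_{32}=1/2$. Take $z=(1,1,2,2)$ and $\ell=(1.05,2,0,0)$. The matrix $\operatorname{diag}(z)G$ is balanced, so $v^\circ=\mathbf 1$ violates the first two bounds.

The eigenvalue constraint says that $v>0$ and $2v_3v_4\ge1/v_1+1/v_2$. Relax $\ell_1$ to $0$. The relaxed optimum has $v_2=2$, since otherwise (5) would make it equal to $v^\circ$. Optimizing over $v_3,v_4$ leaves the cost
$$v_1+2+4\sqrt{1/(2v_1)+1/4}.$$
Its minimizer solves $v_1^4+2v_1^3=4$, so $v_1\approx1.09>1.05$. This point also solves the original instance, whose first bound is therefore inactive.

### B. Zero Rates Encode Sums of Square Roots

The numbers generated in Theorem 1(b) may have exponentially many bits. Finding the zero rates in polynomial time in the bit model would solve the sum-of-square-roots problem in polynomial time. No such algorithm is known to us; see [14] for recent upper bounds.

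**Proposition 2.** *Deciding whether $\sum_{i=2}^n\sqrt{c_i}\le b$, for positive integers $c_i,b$, reduces in polynomial time to deciding whether $q_1^*=0$ in (2) with a rational matrix of the form (1).*

*Proof.* We may assume $c_i<b^2$ for all $i$, since the other cases are immediate. Take $A=\mathbf 1\mathbf 1^T$, $s(t_0)=\mathbf 1$, $\beta^a=2/(n+2)$, $r^a=1$ and $\beta^s=r^s=\epsilon=\alpha=0$. The symptomatic coordinates decouple, and we give them unit weights. The asymptomatic block has $G=\frac12I+\frac14\mathbf 1\mathbf 1^T$, and we give it weights $z=(b^2,c_2,\dots,c_n)$.

Then $u^\circ=\sqrt z$, and
$$v_i^\circ=\frac12+\frac{\sum_j\sqrt{z_j}}{4\sqrt{z_i}}\ \ge\ v_1^\circ=\frac34+\frac{\sum_{j\ge2}\sqrt{c_j}}{4b}.$$
If $\sum_j\sqrt{c_j}>b$, then $v^*=v^\circ>\mathbf 1$ and $q_1^*>0$.

Conversely, suppose $q_1^*>0$. The feasible set is invariant under permutations, and $z_1$ is the strictly largest weight. An exchange of coordinates therefore gives $v_i^*\ge v_1^*>1$ for all $i$. By (5), $y^*=z$ and $v^*=v^\circ$. Hence $\sum_j\sqrt{c_j}>b$. ∎

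## VI. Conclusions

Matrix balancing solves every feasible instance of the quarantine problem of [1] exactly, in the unit-cost model. Each zero rate costs at most one additional balancing problem, and rational data need at most one in total. The polynomial overhead is large. We leave open whether it can be made practical, and whether one balancing problem with polynomial overhead suffices for arbitrary real data.

## Appendix A: Auxiliary Lemmas

Throughout, $N\ge2$ and $\kappa=N^2/2$.

For any $u>0$, the matrix $(G_{ij}u_j/u_i)-\operatorname{diag}(R(u))$ is strongly connected and Metzler, with zero row sums. It has a left null vector $p>0$, computable in $O(N^3)$ operations. Equivalently, the matrix
$$F_{ij}=p_iG_{ij}u_j/u_i\tag{7}$$
is balanced.

Up to normalization, $\Delta_u$ is the Donsker–Varadhan rate function of a Markov chain. The left inequality below is its known comparison with the symmetrized chain; see [9]. For the right inequality, a crude polynomial factor is enough here.

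**Lemma 6.** *Let $u,p>0$ make (7) balanced. For $y>0$ and $\sigma=\sqrt{y/p}$,*
$$Q_F(\sigma)\le\Delta_u(y)\le\kappa\,Q_F(\sigma).$$

*Proof.* For $h>0$ we have
$$y^TR(u\circ h)=\sum_{i,j}F_{ij}\sigma_i^2h_j/h_i.$$
Taking $h=\sigma$ gives $\Delta_u(y)\ge\sum_{i,j}F_{ij}(\sigma_i^2-\sigma_i\sigma_j)$. This equals $Q_F(\sigma)$ because $F$ is balanced.

A balanced matrix is a sum of indicator matrices of simple directed cycles $C$, loops included, with weights $\mu_C\ge0$. Let $\mathrm{AM}_C$ and $\mathrm{GM}_C$ be the arithmetic and geometric means of $\sigma_i^2$ on $C$. The ratios $h_j/h_i$ multiply to one around a cycle, so $\Phi(y)\ge\sum_C\mu_C|C|\,\mathrm{GM}_C$. Also $y^TR(u)=\sum_C\mu_C|C|\,\mathrm{AM}_C$.

Let $a$ and $b$ be the least and greatest values of $\sigma$ on $C$, and put $o_C=b-a$. On $C$ we have $\sigma_i^2+a^2b^2/\sigma_i^2\le a^2+b^2$. The mean of $\sigma_i^{-2}$ is at least $1/\mathrm{GM}_C$, so averaging gives
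$$\mathrm{AM}_C\le a^2+b^2-\frac{a^2b^2}{\mathrm{GM}_C}\le o_C^2+\mathrm{GM}_C.$$
Consequently,
$$\Delta_u(y)\le N\sum_C\mu_Co_C^2.\tag{8}$$
The total variation of $\sigma$ around $C$ is at least $2o_C$. By Cauchy–Schwarz, $4o_C^2\le N\sum_{(i,j)\in C}(\sigma_i-\sigma_j)^2$. Substituting into (8) completes the proof. ∎

**Lemma 7.** *In a nontrivial instance, let $y^1,\dots,y^N$ satisfy $0<y^j\le z$ and $y^j_j=z_j$. Then*
$$W\le\kappa\sum_{j=1}^N\big(\mathrm{OPT}-\Psi(y^j)\big).$$

*Proof.* Since $v^*=R(u^*)$, every $0<y\le z$ satisfies
$$\mathrm{OPT}-\Psi(y)=(z-y)^T(v^*-\ell)+\Delta_{u^*}(y)\ge\Delta_{u^*}(y),$$
with equality at $y=z$.

Apply Lemma 6 with $u=u^*$ and $p=y^*$. Put $\sigma^j=\sqrt{y^j/y^*}$ and $\sigma=\sqrt{z/y^*}$. Then $\sigma=\max_j\sigma^j$, so $|\sigma_i-\sigma_l|\le\max_j|\sigma^j_i-\sigma_l^j|$ for all $i,l$. Therefore
$$W=\Delta_{u^*}(z)\le\kappa Q_F(\sigma)\le\kappa\sum_jQ_F(\sigma^j)\le\kappa\sum_j\Delta_{u^*}(y^j),$$
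and the first display gives the claim. ∎

**Lemma 8.** *Given $u,y>0$, one can compute $u'>0$ with $\Delta_{u'}(y)\le\big(1-\frac1{2N^3}\big)\Delta_u(y)$ in $O(N^3)$ operations.*

*Proof.* Compute $p$ and sort $y/p$, so that $\sigma_1\le\dots\le\sigma_N$ in the notation of Lemma 6. For $1\le l<N$, put $S_l=\{l+1,\dots,N\}$ and $g_l=\sigma_{l+1}-\sigma_l$. Let $\varphi_l>0$ be the total $F$-weight of the arcs leaving $S_l$. It equals the weight of the arcs entering $S_l$.

The number $o_C$ is the sum of $g_l$ over the cuts that $C$ crosses. The cycles crossing cut $l$ have total weight at most $\varphi_l$. By (8) and Cauchy–Schwarz,
$$\Delta_u(y)\le N^2\sum_l\varphi_lg_l^2\le N^3\max_l\varphi_lg_l^2.$$

Let $a_l$ and $b_l$ be the sums of $y_iG_{ij}u_j/u_i=\sigma_i^2F_{ij}$ over the arcs leaving and entering $S_l$, respectively. Then $a_l\ge\sigma_{l+1}^2\varphi_l$ and $b_l\le\sigma_l^2\varphi_l$. Multiplying $u$ on $S_l$ by $2a_l/(a_l+b_l)$ lowers $y^TR(u)$ by
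$$\frac{(a_l-b_l)^2}{2(a_l+b_l)}\ge\frac12\big(\sqrt{a_l}-\sqrt{b_l}\big)^2\ge\frac12\varphi_lg_l^2.$$
Choose the $l$ with the largest decrease. Square roots occur only in the analysis. ∎

The last lemma is the monotone pivoting method of Chandrasekaran and Pang [10], [11].

**Lemma 9.** *Let $K$ be symmetric positive definite, of order at most $N$, with nonpositive off-diagonal entries. Then $\frac12x^TKx-c^Tx$ can be minimized exactly over a box $a\le x\le b$ in $O(N^4)$ operations.*

*Proof.* Write $g=Kx-c$. We keep each index in one of three classes: *lower* ($x_i=a_i$), *free* ($g_i\le0$), or *upper* ($x_i=b_i$ and $g_i\le0$). Initially $x=a$ and all indices are lower.

In each iteration, first make every lower index with $g_i<0$ free. Let $S$ be the free set. If $S$ is empty or $g_S=0$, the KKT conditions hold and we stop. Otherwise put $d_S=-K_{SS}^{-1}g_S$ and $d=0$ outside $S$. Since $K_{SS}^{-1}\ge0$ [7], we have $d\ge0$.

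Move to $x+\tau d$ with the largest $\tau\le1$ that keeps $x\le b$. This multiplies $g_S$ by $1-\tau$ and increases no other entry of $g$. If $\tau<1$, make a blocking index upper. If $\tau=1$, the next iteration stops or frees a new index. Each index changes class at most twice, so there are $O(N)$ iterations, each costing $O(N^3)$ operations. ∎

## Appendix B: Proof of Proposition 1

Set
$$\theta=\frac1{4\kappa N},\qquad\gamma=\frac\theta{16\kappa}=\frac1{16N^5},\qquad Y_j=\{y:\theta z\le y\le z,\ y_j=z_j\}.$$
We approximately maximize $\Psi$ over each $Y_j$ and return the index with the smallest value.

Fix $j$. Let $\bar y$ maximize $\Psi$ over $Y_j$, and put $e(y)=\Psi(\bar y)-\Psi(y)$. We maintain a pair $y\in Y_j$, $u>0$, and measure progress by
$$\Pi(y,u)=e(y)+16\kappa\,\Delta_u(y).$$

**A quadratic model.** Given $(y,u)$, compute $p$ and $F$ as in (7). Write $\delta=\Delta_u(y)$ and $\sigma=\sqrt{y/p}$, and put $\tilde F_{il}=F_{il}\min(\sigma_i^2,\sigma_l^2)$. For $y'\in Y_j$, define
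$$\zeta=y'/y,\qquad H(y')=Q_{\tilde F}(\zeta),\qquad\Lambda(y')=y'^TR(u)+\ell^T(z-y').$$
Then $\Psi=\Lambda-\Delta_u$. The coefficients of $H$ and $\Lambda$ are computable without square roots.

Let $\sigma'=\sqrt{y'/p}=\sigma\circ\sqrt\zeta$. For each pair $i,l$, labeled so that $\sigma_i\ge\sigma_l$, we have
$$\sigma'_i-\sigma'_l=\sigma_l\big(\sqrt{\zeta_i}-\sqrt{\zeta_l}\big)+\sqrt{\zeta_i}\,(\sigma_i-\sigma_l).$$
Lemma 6 gives $Q_F(\sigma)\le\delta$. Hence
$$Q_F(\sigma')\le2Q_{\tilde F}(\sqrt\zeta)+2\delta\max_i\zeta_i,\qquad Q_{\tilde F}(\sqrt\zeta)\le2Q_F(\sigma')+2\delta\max_i\zeta_i.$$
If $\zeta\ge\frac12\mathbf 1$, then $2Q_{\tilde F}(\sqrt\zeta)\le H(y')$. On all of $Y_j$ we have $\zeta\le\theta^{-1}\mathbf 1$, so $H(y')\le(4/\theta)Q_{\tilde F}(\sqrt\zeta)$. Applying Lemma 6 to $y'$ now yields
$$\Delta_u(y')\le\kappa\big(H(y')+4\delta\big)\qquad\text{if }y/2\le y'\le2y,\tag{9}$$
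$$H(y')\le\frac8\theta\Big(\Delta_u(y')+\frac\delta\theta\Big)\qquad\text{for all }y'\in Y_j.\tag{10}$$

**One iteration.** Let $y^+$ maximize $\Lambda-2\kappa H$ over the box $Y_j\cap\{y/2\le y'\le2y\}$. On this box $\zeta_j=1$. In the other coordinates of $\zeta$, the Hessian of $H$ is the Laplacian of a connected graph with row and column $j$ deleted. So Lemma 9 computes $y^+$.

Next apply Lemma 8 to $y^+$ a total of $2N^3\lceil\log_2(16\kappa)\rceil$ times, starting from $u$. This gives $u^+$ with
$$16\kappa\,\Delta_{u^+}(y^+)\le\Delta_u(y^+).\tag{11}$$
The iteration takes $O(N^6\log N)$ operations.

**Contraction.** The point $\hat y=(1-\gamma)y+\gamma\bar y$ lies in the box, because $\gamma\le\theta\le1/2$. Since $Q_{\tilde F}$ is unchanged by adding a constant vector, $H(\hat y)=\gamma^2H(\bar y)$. By (10),
$$2\kappa H(\hat y)\le\gamma\Delta_u(\bar y)+\frac\delta{16\kappa}.$$
Using the optimality of $y^+$ and $\Lambda(y)=\Psi(y)+\delta$, we obtain
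$$\begin{aligned}\Lambda(y^+)-2\kappa H(y^+)&\ge(1-\gamma)\big(\Psi(y)+\delta\big)+\gamma\Psi(\bar y)-\frac\delta{16\kappa}\\&\ge\Psi(\bar y)-(1-\gamma)e(y).\end{aligned}$$
Together with (11) and (9), this gives
$$\begin{aligned}\Pi(y^+,u^+)&\le\Psi(\bar y)-\Lambda(y^+)+2\Delta_u(y^+)\\&\le\Psi(\bar y)-\Lambda(y^+)+2\kappa H(y^+)+8\kappa\delta\\&\le(1-\gamma)e(y)+8\kappa\delta\\&\le(1-\gamma)\Pi(y,u).\end{aligned}$$

Start from $(z,u^0)$. We have $e(z)\le W$ and, by hypothesis, $16\kappa\Delta_{u^0}(z)\le W$. After $\gamma^{-1}\lceil\log_2(2/\theta)\rceil$ iterations we reach a pair $(y^j,u^j)$ with $\Pi\le\theta W$. The computable number
$$\psi_j=(y^j)^TR(u^j)+\ell^T(z-y^j)$$
then satisfies
$$\max_{Y_j}\Psi-\theta W\ \le\ \Psi(y^j)\ \le\ \psi_j\ \le\ \Psi(y^j)+\theta W.\tag{12}$$

**Selection.** Suppose $j$ is inactive. Then $y_j^*=z_j$ by (5), so $(1-\theta)y^*+\theta z\in Y_j$. Concavity gives $\max_{Y_j}\Psi\ge\mathrm{OPT}-\theta W$. By (12),
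$$\psi_j\ge\mathrm{OPT}-2\theta W.$$
On the other hand, Lemma 7 provides an index $i$ with $\mathrm{OPT}-\Psi(y^i)\ge W/(\kappa N)=4\theta W$. By (12),
$$\psi_i\le\mathrm{OPT}-3\theta W.$$
Since $W>0$, every index minimizing $\psi_j$ is active.

There are $N$ indices, with $O(N^5\log N)$ iterations for each. The total is $O(N^{12}\log^2N)$ operations. ∎

## Appendix C: Proof of Theorem 1

Split $M$ into strongly connected blocks. By Lemmas 1 and 3, $O(N^3)$ operations suffice to test feasibility, form the instances (4), and settle those in which $\ell$ is feasible. Uniqueness follows from Lemma 4.

### Part (a)

Run Algorithm 1 on each nontrivial instance. In Step 3 we have $W>0$ and $\Delta_{u^\circ}(z)=0$. Also $N\ge2$ there, because a nontrivial instance of order one has $v^\circ=G_{11}>\ell_1$. So Proposition 1 applies, and Lemma 5 shows that the output is $v^*$.

Each execution of Step 3 removes a distinct index with $q_j^*=0$, so there are at most $k$ executions in total. Process the blocks simultaneously, and in each round balance the direct sum of their current matrices. There are at most $k+1$ rounds. The operation count follows from Proposition 1.

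### Part (b)

We carry out Steps 2 and 3 from an approximation to $u^\circ$. The device of combining a separation bound with Newton's method is taken from [12], [13].

Every matrix produced by (6) is, up to a diagonal shift, a Schur complement of the initial $G-I$. By Cramer's rule, its entries have length $L^{O(1)}$. Fix one instance that occurs, of order at least two. Below, $P$ denotes a polynomial in $L$, independent of the instance, which may change from one occurrence to the next.

**Separation.** Consider the conditions
$$u,w>0,\qquad Gu=v\circ u,\qquad G^Tw=v\circ w.$$
They say that $v=R(u)$ and that $u$ balances $\operatorname{diag}(u\circ w)G$. By Lemma 2, adding $u\circ w=z$ characterizes $v=v^\circ$. By Lemma 4 and $\Psi\le\mathrm{OPT}$, adding instead
$$u\circ w\le z,\qquad v\ge\ell,\qquad(z-u\circ w)\circ(v-\ell)=0$$
characterizes $v=v^*$.

Hence each of the numbers $v_i^\circ-\ell_i$ and $W=z^T(v^*-v^\circ)$ is the unique real number satisfying an existential formula. The formula has $O(N)$ variables and $O(N)$ polynomials of degree at most three, with integer coefficients of at most $P$ bits.

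By quantifier elimination [15, Thm. 14.16], such a formula is equivalent to a quantifier-free formula whose univariate polynomials have integer coefficients of at most $P\,2^{O(N)}$ bits. A formula of this kind can define a single point only if that point is a root of one of its nonzero polynomials. By Cauchy's root bound, each of our numbers is zero or has absolute value at least
$$\omega=2^{-2^{P}}.$$
Repeated squaring computes $\omega$ in $L^{O(1)}$ operations.

**Approximation.** Normalize $u_1=u^\circ_1=1$ and let $h(u)=z^TR(u)$. On the set $\{h(u)\le h(\mathbf 1)\}$, every arc satisfies $z_iG_{ij}u_j/u_i\le h(\mathbf 1)$. Strong connectivity then gives $2^{-P}\le u_i\le2^P$ for all $i$.

In the coordinates $\log u$ this set is convex. On it, the Hessian of $h$ is the Laplacian of a connected graph with weights at least $2^{-P}$, with its first row and column deleted. Its eigenvalues are therefore at least $2^{-P}$. It follows that $\Delta_u(z)\ge2^{-P}\|u-u^\circ\|^2$ on this set. Starting from $u=\mathbf 1$, Lemma 8 thus reaches any prescribed distance $2^{-P}$ from $u^\circ$ in $L^{O(1)}$ operations.

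The gradient of $h$ vanishes at $u^\circ$. So its Hessian there in the coordinates $u_2,\dots,u_N$ is the same matrix, multiplied on both sides by $\operatorname{diag}(u_2^\circ,\dots,u_N^\circ)^{-1}$. The inverse of this Hessian has norm at most $2^P$. Within distance $\frac12\min_iu_i^\circ$ of $u^\circ$, the third derivatives of $h$ and the first derivatives of $R$ are bounded by $2^P$.

By the local convergence theorem for Newton's method, there is $\Gamma=2^P$ such that a Newton step $u\mapsto u^+$ for $h$ satisfies
$$\Gamma\|u^+-u^\circ\|\le\big(\Gamma\|u-u^\circ\|\big)^2\qquad\text{whenever }\Gamma\|u-u^\circ\|\le\tfrac12.$$
Since $h$ is a rational function, each step takes $O(N^3)$ operations. After $L^{O(1)}$ steps we obtain $u>0$ with
$$\|R(u)-v^\circ\|_\infty\le\frac{\omega}{3+8N^2\,\mathbf 1^Tz}.$$

**Simulation.** By separation, $v^\circ\ge\ell$ holds if and only if $R(u)\ge\ell-\frac\omega2\mathbf 1$. This decides the test in Step 2. If the test fails, then $W>0$, and so
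$$8N^2\Delta_u(z)=8N^2z^T\big(R(u)-v^\circ\big)\le\omega\le W.$$
Proposition 1 with $u^0=u$ then performs Step 3.

After at most $N$ eliminations, every remaining block passes the test, and no balancing problem has been solved. One balancing problem, for the direct sum of the remaining matrices $\operatorname{diag}(z)G$, gives all remaining coordinates of $v^*$. Finally, $q_i^*=1-1/v_i^*$. ∎
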